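# Optimal convex balancing weights for noisy region-level covariates: the exact minimax error under an arbitrary covariate distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a counterfactual mean by reweighting treated regions whose covariates are observed with Gaussian noise. The weights must be nonnegative, sum to one, and not use the outcomes. Rubinstein, Haviland and Choi (2021) prove that regression-calibrated stable balancing weights are consistent when the true covariates are i.i.d. Gaussian. Wen and Yan (2024) correct entropy balancing for independent units without a Gaussian covariate model. Neither result says how accurate convex weights can be. We find their local asymptotic minimax mean squared error, including the constant, and give a quadratic program that attains it. The covariates may have any law with a finite second moment and may be arbitrarily dependent within states. The noise covariance may vary across regions and depend on the covariates. The target need only lie in the interior of the convex hull of the covariate support. The estimator is asymptotically normal at the parametric rate. In one dimension, we show that regression calibration is inconsistent for every non-Gaussian covariate law at all but countably many targets, and that corrected entropy balancing can exceed the optimal variance by an arbitrarily large factor.

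## 1. Introduction

We consider predicting the mean outcome that a group of untreated regions would have had under treatment. The prediction is a weighted average of the outcomes of treated regions. Convex weights keep it within the range of the observed outcomes, and weights computed without outcomes separate the design of a study from its analysis. Two features of region-level data make such weights hard to choose: the covariates are survey estimates, and regions in the same state are dependent.

Rubinstein, Haviland and Choi (2021), hereafter RHC, study this problem. They apply the stable balancing weights (SBW) of Zubizarreta (2015) to regression-calibrated covariates. Their central result (Propositions 2–4) is consistency when the true covariates are i.i.d. Gaussian and the noise covariance is constant. They also propose a criterion, H-SBW, that minimizes variance under within-state correlation when there is no measurement error (Proposition 9). They note that the two proposals can be biased when combined, and they ask for methods that need weaker distributional assumptions.

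The closest later work we know is Wen and Yan (2024). For independent units with a common error law, they prove that corrected entropy balancing is consistent, asymptotically normal and doubly robust. Consistency without Gaussian covariates is therefore known in that setting, for weights of exponential form. Earlier work on weighting with error-prone covariates includes McCaffrey, Lockwood and Setodji (2013) and Lockwood and McCaffrey (2016). We know of no optimality theory for convex weights under measurement error.

Our first contribution is a weighting method that handles measurement error and dependence together, with no model for the covariates. We let the weights in a state be a smooth function of that state's observed covariates. Stein's identity then gives an unbiased estimate of the balance in the true covariates, and its second-order version gives an unbiased estimate of the variance. We minimize the latter subject to a constraint on the former.

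Our second contribution is a matching lower bound. No convex outcome-free weights, however they are computed, have smaller local asymptotic minimax risk. This extends the optimality of H-SBW to noisy covariates, with an additional term in the criterion.

Several ingredients are classical. The Gaussian identities are due to Stein (1981); see Bellec and Zhang (2021) for the second-order formula. Our constraint is a corrected estimating equation in the sense of Stefanski (1989) and Nakamura (1990). It is also an instance of the "u,v" method of Robbins, whose efficiency for a prespecified summand was proved by Robbins and Zhang (2000) and Zhang (2005). Our lower bound must instead allow each weight to depend on the whole sample. Its proof uses the projection of Hájek (1968) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

Section 2 describes the data. Section 3 gives the assumptions and the estimator. Section 4 states the results, Section 5 discusses their limits, and Section 6 concludes. The Appendix contains the supporting propositions and all proofs.

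## 2. Problem and Data

There are $m$ treated states. State $s$ has $p_s$ regions, indexed by $c$. Region $sc$ has a true covariate vector $X_{sc}\in\mathbb R^q$, which we do not see. We observe a measurement $W_{sc}$, its noise covariance matrix $S_{sc}$, and an outcome $J_{sc}$.

The control regions enter through their true covariate mean $\tau=\tau_m$, which we treat as nonrandom. We observe an estimate $\bar W_0$ of it. We want weights under which the mean of the unobserved $X_{sc}$ is close to $\tau$.

## 3. Methods

### 3.1 Notation

Dropping the index $c$ denotes the array for a whole state, and dropping $s$ denotes a generic state. The outcome-free data of a state are $O=(p,W,S)$. The gradient with respect to $W_c$ is $\nabla_c$. Norms are Euclidean for vectors and Frobenius for matrices, and $\|x\|_B^2=x^\top Bx$. Limits are as $m\to\infty$ with $q$ fixed.

A *weighting rule* is a measurable function $\gamma=(\gamma_{sc})$ of $(O_1,\dots,O_m,\bar W_0)$ with $\gamma_{sc}\ge0$ and $\sum_{sc}\gamma_{sc}=1$.

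### 3.2 Estimand

The estimand is $\psi=\alpha+\tau^\top\beta$, where $(\alpha,\beta)$ are the coefficients of the treated outcome model in (A3) below. Under the causal assumptions of RHC, this is the expected mean outcome of the controls under treatment, which they denote by $\psi_0^1$. A weighting rule gives the estimator $\hat\psi=\sum_{sc}\gamma_{sc}J_{sc}$.

### 3.3 Identification

We make four assumptions.

**(A1) Sampling.** The treated states are i.i.d. The law $G$ of $(p,X,S)$ satisfies
$$M(G)=\mathbb E\sum_c(1+\|X_c\|^2)<\infty .$$

**(A2) Noise.** We have $W_c=X_c+\nu_c$. Given $(p,X,S)$, the $\nu_c$ are independent with laws $N(0,S_c)$. For a fixed $k\in\{1,\dots,q\}$, the leading $k\times k$ block of $S_c$ is positive definite and its other entries are zero. The last $q-k$ covariates are thus measured exactly. Independently of the treated states, $\bar W_0\sim N(\tau,\Lambda_m/m)$, where $\Lambda_m\to\Lambda$. These matrices may be singular or zero.

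**(A3) Outcomes.** We have $J_c=\alpha+X_c^\top\beta+e_c$, with $\mathbb E[e\mid X,O]=0$ and $\operatorname{Var}(e\mid X,O)\preceq C_e\Omega$ for some constant $C_e$. Here $\Omega=\Omega(O)$ is a working covariance matrix chosen by the analyst. It satisfies $\Omega\succeq\omega I$ and $\operatorname{tr}\Omega\le p/\omega$ for some $\omega>0$. We call $\Omega$ *correct* if it equals $\operatorname{Var}(e\mid X,O)$.

**(A4) Overlap.** We have $\tau_m\to t$, where $t$ is interior to the convex hull of the support of the measure $\mathbb E\sum_c1\{X_c\in\cdot\}$.

The equicorrelated matrix of H-SBW is an allowed choice of $\Omega$. Covariates may be bounded, discrete, heavy-tailed or constant within states. The i.i.d. model of RHC's consistency result is obtained by treating each region as its own state. For nonsingular Gaussian covariates, (A4) holds at every $t$.

Let $D=\sum_{sc}\gamma_{sc}X_{sc}-\tau$ be the true imbalance. Then
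$$\hat\psi-\psi=\beta^\top D+\sum_s\gamma_s^\top e_s .\tag{1}$$
For a positive semidefinite matrix $B$, define the risk
$$R_m(\gamma;G,\tau)=\mathbb E\Big[\|D\|_B^2+\sum_s\gamma_s^\top\Omega_s\gamma_s\Big].\tag{2}$$
If $\Omega$ is correct and $B=\beta\beta^\top$, this is exactly the mean squared error of $\hat\psi$. For general $B$, it is that error averaged over coefficients $\beta$ with second moment $B$. The analyst can use $B$ to express which covariates matter most.

### 3.4 Estimation

#### 3.4.1 Measurement error

For each $p$, the possible values of $(W,S)$ form an open subset $\mathcal O_p$ of a Euclidean space. Let $\mathcal G$ be the cone of functions $g(O)\in[0,\infty)^p$ that are smooth and compactly supported on each $\mathcal O_p$ and vanish for all but finitely many $p$. We use weights $\gamma_s=g(O_s)/m$ with $g\in\mathcal G$. Define
$$a_g(O)=\sum_c\begin{pmatrix}g_c\\ g_cW_c-S_c\nabla_cg_c\end{pmatrix},\qquad r_g=\sum_c\big(S_c\nabla_cg_c-g_c\nu_c\big).\tag{3}$$
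Then $\sum_cg_c\,(1,X_c)=a_g+(0,r_g)$. The first term is observed, and the second has mean zero whatever the covariates are. We therefore impose balance on the sample mean of $a_g$.

#### 3.4.2 The criterion

Define the symmetric bilinear form
$$h_B(g,g')=\sum_c\operatorname{tr}(BS_c)\,g_cg'_c+\sum_{c,d}(S_d\nabla_dg_c)^\top B\,(S_c\nabla_cg'_d).\tag{4}$$
It is observed, and Proposition 1 shows that $\mathbb E\,h_B(g,g)=\mathbb E\|r_g\|_B^2$. Put
$$A_Gg=\mathbb E\sum_cg_c\,(1,X_c),\qquad Q_G(g)=\mathbb E\big[g^\top\Omega g+\|r_g\|_B^2\big],$$
and, with $y_0=(1,t)$,
$$V_G(y)=\inf\{Q_G(g):g\in\mathcal G,\ A_Gg=y\},\qquad V^*=V_G(y_0).\tag{5}$$

The first term of $Q_G$ is the H-SBW criterion. The second is the cost of measurement error. With one region per state,
$$Q_G(g)=\mathbb E\big[\{\Omega+\operatorname{tr}(BS)\}g^2+\|S\nabla g\|_B^2\big].$$
Noise thus penalizes both the size of the weights and their sensitivity to the measurements.

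#### 3.4.3 The program and its hyperparameters

Let $\chi$ be a smooth symmetric probability density supported in the unit ball. Consider the functions in $\mathcal G$ that are nonzero for a single $p$ and a single coordinate $c$, where they equal $\chi((o-z)/b)$ for a rational center $z$ and rational radius $b$. Enumerate them as $\phi_1,\phi_2,\dots$.

Every $g\in\mathcal G$ is a $C^1$ limit of nonnegative finite combinations of the $\phi_j$, with supports in a common compact set. To see this, mollify $g$ and approximate the convolution by Riemann sums. Any sequence in $\mathcal G$ with this property would serve.

Rescale each $\phi_j$ by a positive constant so that, at every $O$,
$$\max\Big\{p\|\phi_j\|^2,\ \|a_{\phi_j}\|^2,\ \sum_c\operatorname{tr}(S_c)\phi_{jc}^2+\sum_{c,d}\|S_d\nabla_d\phi_{jc}\|^2\Big\}\le\frac1{4j^2},\tag{6}$$
and so that $\phi_j$ and $a_{\phi_j}$, extended by zero, are $(2j)^{-1}$-Lipschitz in $S$. These choices involve neither the data nor $G$.

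For $\theta\in\mathbb R^m$, write $g_\theta=\sum_{j\le m}\theta_j\phi_j$. Let $\hat A$ have columns $m^{-1}\sum_sa_{\phi_j}(O_s)$ for $j\le m$, and let
$$\hat K_{jl}=\frac1m\sum_s(\phi_j^\top\Omega\phi_l)(O_s),\qquad \hat H_{jl}=\frac1m\sum_sh_B(\phi_j,\phi_l)(O_s).$$
Let $\hat H_+$ be $\hat H$ with its negative eigenvalues replaced by zero. With $\lambda=m^{-1/5}$, let $\hat\theta$ solve the convex quadratic program
$$\min_{\theta\ge0}\ \theta^\top(\hat K+\hat H_+)\theta+\lambda\|\theta\|^2\quad\text{subject to}\quad\hat A\theta=(1,\bar W_0).\tag{7}$$

Our weights are $\hat\gamma_s=g_{\hat\theta}(O_s)/m$. They are nonnegative, and the first constraint makes them sum to one. If (7) is infeasible, we use uniform weights.

### 3.5 Inference

The choice $B=\beta\beta^\top$ targets the actual mean squared error, but $\beta$ is unknown. An analyst willing to use outcomes for this one purpose can take $B=\hat\beta\hat\beta^\top$, where
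$$(\hat\alpha,\hat\beta)=(\hat A\hat A^\top)^{-1}\hat A\hat c,\qquad \hat c_j=\frac1m\sum_s\phi_j(O_s)^\top J_s.\tag{8}$$
Let $\hat V$ be the resulting optimal value of (7). When $\Omega$ is correct, Proposition 4 shows that $\hat V+\hat\beta^\top\Lambda_m\hat\beta$ consistently estimates the asymptotic variance of $\sqrt m(\hat\psi-\psi)$.

## 4. Results

### 4.1 Primary results

We measure worst-case risk over the neighborhoods
$$U_\varepsilon=\{(G',\tau):\ d_{TV}(G',G)\le\varepsilon,\ M(G')\le2M(G),\ \|\tau-t\|\le\varepsilon\}.$$

**Theorem.** *Assume (A1)–(A4).*

*(a) If $B$ is positive definite, then*
$$\lim_{\varepsilon\downarrow0}\liminf_{m}\ \inf_\gamma\ \sup_{U_\varepsilon}\ mR_m(\gamma;G',\tau)
=\lim_{\varepsilon\downarrow0}\limsup_{m}\ \sup_{U_\varepsilon}\ mR_m(\hat\gamma;G',\tau)
=V^*+\operatorname{tr}(B\Lambda),$$
*where the infimum is over all weighting rules. For every $\beta$, the estimator based on $\hat\gamma$ is such that $\sqrt m(\hat\psi-\psi)$ has a centered normal limit.*

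*(b) If $B$ is singular, the same constant is the local minimax risk among sequences of rules with $\sup_{U_\varepsilon}\|\mathbb ED\|\to0$, that is, rules that are asymptotically unbiased for every $\beta$. For small $\varepsilon$, the rule $\hat\gamma$ belongs to this class, and it attains the constant.*

*(c) If $\Omega$ is correct and (7) uses $B=\hat\beta\hat\beta^\top$, then*
$$\sqrt m(\hat\psi-\psi)\Rightarrow N\big(0,\ V^*+\beta^\top\Lambda\beta\big),$$
*where $V^*$ is evaluated at the true $B=\beta\beta^\top$.*

The theorem combines Propositions 3, 4 and 6.

RHC allow the noise covariance to be estimated at an arbitrary rate. Proposition 5 shows that our method, with $\lambda$ held fixed, is consistent in that case too. The estimation error is then of order $m^{-1/2}$ plus the errors in the noise covariances and in the target.

### 4.2 Comparison with existing weights

The restriction to Gaussian covariates in RHC cannot be removed for their estimator. Proposition 7 shows that, with one non-Gaussian covariate, regression-calibrated SBW leaves a nonzero limiting imbalance at all but countably many targets.

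Corrected entropy balancing uses the constraint from (3) with $g$ restricted to exponential functions. This restriction can be costly even when the covariate is Gaussian. Proposition 8 takes $X\sim N(0,1)$ and noise variance $\sigma^2$. The asymptotic variance of corrected entropy balancing is then at least $e^{(1+\sigma^2)t^2}$, while ours is at most $Ct^3e^{(1+\sigma^2)t^2/2}$ for $t\ge1$.

## 5. Discussion

### 5.1 Methodological considerations

The overlap condition is sharp up to the boundary. If $t$ lies outside the closed convex hull in (A4), every weighting rule has imbalance bounded away from zero, even without noise. Gaussian noise therefore affects the attainable precision but leaves every interior target reachable.

Some assumption on the noise law is needed. With Laplace noise, Proposition 9 gives interior targets that no weighting rule can reach, even though the covariate is Gaussian and both laws are known.

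### 5.2 Limitations

The lower bound concerns convex outcome-free weights over a neighborhood of $G$. Estimators that extrapolate may have smaller variance. So may estimators tailored to a correctly specified covariate model, at that model. We keep the linear outcome model and do not claim the double robustness obtained by Wen and Yan, whose methods also cover some non-Gaussian noise laws.

Our results are asymptotic in the number of states, and the remainder bounds decay slowly. The functions $\phi_j$ were chosen for generality. We have not evaluated the method on data, and a study with about twenty treated states would need a small set of functions suited to the application.

## 6. Conclusion

Under Gaussian measurement error, the best local asymptotic risk of convex outcome-free weights is $V^*+\operatorname{tr}(B\Lambda)$, where $V^*$ is the value of the variational problem (5). One quadratic program attains it for every covariate law with a finite second moment, under arbitrary dependence within states and at every interior target.

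## Appendix A. Proofs

Section A.1 states the properties of the proposed weights. Section A.2 states the lower bound and the comparisons. Section A.3 proves them. We assume (A1)–(A4) unless a statement says otherwise.

### A.1 Properties of the proposed weights

Proposition 1 records Stein's identities in the form we need.

**Proposition 1.** *For $g,g'\in\mathcal G$, we have $\mathbb E[r_g\mid p,X,S]=0$ and $\mathbb E[r_g^\top Br_{g'}]=\mathbb E\,h_B(g,g')$. In particular, $\mathbb E\,a_g=A_Gg$.*

Proposition 2 shows that overlap in the true covariates is enough for feasibility.

**Proposition 2.** *The point $y_0$ is interior to the convex cone generated by $\{A_G\phi_j:j\ge1\}$. The function $V_G$ is finite near $y_0$ and continuous at $y_0$.*

Proposition 3 is the upper bound on the risk.

**Proposition 3.** *For every positive semidefinite $B$,*
$$\lim_{\varepsilon\downarrow0}\limsup_m\ \sup_{U_\varepsilon}\ mR_m(\hat\gamma;G',\tau)\le V^*+\operatorname{tr}(B\Lambda).$$
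*For all small $\varepsilon$, the imbalance of $\hat\gamma$ satisfies $\sup_{U_\varepsilon}\mathbb E\|D\|^2\to0$.*

Proposition 4 gives the limit law and allows the criterion to be estimated.

**Proposition 4.** *If $\beta$ lies in the range of $B$, then $\sqrt m(\hat\psi-\psi)\Rightarrow N(0,v)$ for some $v<\infty$, and the optimal value of (7) tends to $V^*$ in probability. If $B=\beta\beta^\top$ and $\Omega$ is correct, then $v=V^*+\beta^\top\Lambda\beta$.*

*The same conclusions hold when (7) uses positive semidefinite estimates, possibly depending on outcomes, that satisfy*
$$\|\hat B-B\|+\max_s\|\hat\Omega_s-\Omega_s\|/p_s=O_P(m^{-1/2}).$$
*The estimator (8) satisfies $\hat\beta-\beta=O_P(m^{-1/2})$.*

Proposition 5 covers estimated noise covariances.

**Proposition 5.** *Run (7) with a fixed $\lambda\in(0,1]$ and with symmetric estimates $\hat S_{sc}$ that vanish outside the leading $k\times k$ block. Suppose that $\epsilon_m^2=m^{-1}\sum_{sc}\|\hat S_{sc}-S_{sc}\|^2\to0$ in probability. Of $\bar W_0$, assume only that $\bar W_0\to t$ in probability. Then, for every $\beta$,*
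$$\hat\psi-\psi=O_P\big(m^{-1/2}+\epsilon_m+\|\bar W_0-\tau\|\big).$$

### A.2 Limits of convex weighting

Proposition 6 is the lower bound. It imposes no smoothness or symmetry on the rules.

**Proposition 6.** *Fix $\varepsilon>0$ and any sequence of weighting rules. Suppose that $B$ is positive definite, or that $\sup_{U_\varepsilon}\|\mathbb ED\|\to0$. Then*
$$\liminf_m\ \sup_{U_\varepsilon}\ mR_m(\gamma;G',\tau)\ge V^*+\operatorname{tr}(B\Lambda).$$

The remaining propositions take $p=q=1$ and a known target, $\bar W_0=\tau=t$. The first concerns regression calibration.

**Proposition 7.** *Let $S=\sigma^2$, and let $X$ be non-Gaussian with positive variance. Let $\gamma$ minimize $\|\gamma\|^2$ over convex weights satisfying $\sum_s\gamma_s\hat X_s=t$. Here $\hat X_s=\bar W_1+\hat\kappa(W_s-\bar W_1)$, $\bar W_1$ is the treated sample mean, and $\hat\kappa$ is consistent for $\kappa=\operatorname{Var}X/\operatorname{Var}W$. For all $t$ outside a countable set, $D$ converges in probability to a nonzero constant.*

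The next concerns corrected entropy balancing.

**Proposition 8.** *Let $X\sim N(0,1)$, $S=\sigma^2$, $\Omega=\operatorname{Var}(e\mid X,O)=1$ and $B=\beta^2$. Take $\gamma_s\propto e^{\hat uW_s}$, where $\hat u$ is a root of $\sum_s\gamma_sW_s-\sigma^2\hat u=t$ that is consistent for the population root $t$. The resulting estimator has asymptotic variance*
$$(1+\beta^2\sigma^2+\beta^2\sigma^4t^2)\,e^{(1+\sigma^2)t^2}.$$
*For $t\ge1$, we have $V^*\le Ct^3e^{(1+\sigma^2)t^2/2}$, where $C$ depends only on $\beta$ and $\sigma$.*

The last shows that the Gaussian noise assumption cannot simply be deleted.

**Proposition 9.** *Let $X\sim N(0,1)$, and let $\nu$ be independent of $X$ with density $e^{-|\nu|}/2$. For every $t>1$, every $m$ and every weighting rule, $\mathbb P(D\le1-t)\ge1/2$.*

### A.3 Proofs

#### Proof of Proposition 1

Condition on $(p,X,S)$ and fix $x\in\mathbb R^q$. Put $\partial_c=x^\top S_c\nabla_c$ and $T_cf=(x^\top\nu_c)f-\partial_cf$, so that $x^\top r_g=-\sum_cT_cg_c$.

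Gaussian integration by parts gives $\mathbb E[f_1T_cf_2]=\mathbb E[f_2\,\partial_cf_1]$ for smooth $f_1,f_2$ with $f_2$ compactly supported. Taking $f_1=1$ proves the first claim. Also,
$$\partial_cT_df=1\{c=d\}(x^\top S_cx)f+T_d\partial_cf .$$
Integrating by parts twice yields
$$\mathbb E[T_cg_c\,T_dg'_d]=1\{c=d\}(x^\top S_cx)\,\mathbb E[g_cg_c']+\mathbb E[\partial_dg_c\,\partial_cg'_d].$$
Summing over $c,d$ proves the second claim for $B=xx^\top$. Both sides are linear in $B$, so it holds in general. ∎

#### Proof of Proposition 2

Suppose that $y_0$ is not interior to the convex cone $A_G\mathcal G$. By separation, there is a nonzero affine function $\ell(x)=u_0+u^\top x$ with
$$\ell(t)\ge0,\qquad \mathbb E\sum_cg_c\,\ell(X_c)\le0\quad\text{for all }g\in\mathcal G.$$
Fix $p$ and $c$, and consider the finite measures $\mathbb E[\ell(X_c)^{\pm}1\{O\in\cdot\}]$ on $\mathcal O_p$. The measure with the plus sign is no larger than the other on nonnegative test functions, hence no larger as a measure.

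For $b>0$, integrate $\exp\{b\ell(W_c)-b^2u^\top S_cu/2\}$ against both measures. Its conditional mean given $(p,X,S)$ is $e^{b\ell(X_c)}$. Summing over $p$ and $c$ gives
$$\mathbb E\sum_ce^{b\ell(X_c)}\ell(X_c)^+\le\mathbb E\sum_ce^{b\ell(X_c)}\ell(X_c)^-\le\mathbb E\sum_c\ell(X_c)^-<\infty .$$
Letting $b\to\infty$ shows that $\ell(X_c)\le0$ almost surely for every $c$. By (A4), $\ell\le0$ in a neighborhood of $t$. Together with $\ell(t)\ge0$, this forces $\ell\equiv0$, a contradiction.

Thus $y_0$ is interior to $A_G\mathcal G$. The closure of the cone generated by the $A_G\phi_j$ contains $A_G\mathcal G$, and a convex subset of $\mathbb R^{q+1}$ has the same interior as its closure. This proves the first claim. Finally, $V_G$ is convex because $Q_G$ is, and it is finite on $A_G\mathcal G$. It is therefore continuous at $y_0$. ∎

#### Preliminaries for Propositions 3–5

Let $A,K,H$ be the expectations of $\hat A,\hat K,\hat H$ under $G$. By Proposition 1, $H$ is positive semidefinite, $A\theta=A_Gg_\theta$, and $\theta^\top(K+H)\theta=Q_G(g_\theta)$.

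By (6) and Cauchy–Schwarz, the single-state summands of $\hat A,\hat K,\hat H$ have norms at most $1$, $1/\omega$ and $\|B\|$, respectively, for every $m$.

Let $N$ have columns $m^{-1/2}\sum_sr_{\phi_j}(X_s,O_s)$. Let $N_e$ be the row vector with entries $m^{-1/2}\sum_s\phi_j(O_s)^\top e_s$. Then $\mathbb E\|N\|^2\le1$ and $\mathbb E\|N_e\|^2\le C_e/\omega$. Whenever (7) is feasible, (3) gives
$$\sqrt m\,D=N\hat\theta+\sqrt m(\bar W_0-\tau).\tag{9}$$

*Feasibility.* By Proposition 2, $y_0$ is the average of $q+1$ linearly independent vectors in the cone generated by the $A_G\phi_j$. So there is a fixed nonnegative matrix $\Theta$, with $q+1$ columns and finitely many nonzero rows, such that for large $m$ the matrix $A\Theta$ is invertible and $(A\Theta)^{-1}y_0$ has positive entries. Taking $\theta=\Theta(A'\Theta)^{-1}y$ and using continuity, we obtain constants $d_0,C_0>0$, independent of $m$, such that
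$$\|A'-A\|\le d_0,\ \ \|y-y_0\|\le2d_0\quad\Longrightarrow\quad A'\theta=y\ \text{ for some }\theta\ge0\text{ with }\|\theta\|\le C_0.\tag{10}$$

Call a triple $(P,A',y)$ *admissible* if $P\succeq0$, $\|P\|\le1+1/\omega+\|B\|$, $\|A'-A\|\le d_0$ and $\|y-y_0\|\le d_0$. Its program is to minimize $F(\theta)=\theta^\top P\theta+\lambda\|\theta\|^2$ over $\theta\ge0$ with $A'\theta=y$. By (10), its value is at most $C$ and its minimizer has norm at most $C\lambda^{-1/2}$. Here and below, $C$ does not depend on $m$, on $\lambda\in(0,1]$ or on the triple.

*Repairing a nearly feasible point.* Let $\theta\ge0$ have residual $\delta=\|y-A'\theta\|\le d_0$. We claim that some feasible $\theta'$ satisfies
$$F(\theta')\le F(\theta)+C\delta,\qquad\|\theta'-\theta\|\le C\delta(1+\|\theta\|).\tag{11}$$
This is trivial if $\delta=0$. Otherwise put $b=\delta/d_0$. By (10), there is $\theta''\ge0$ with $\|\theta''\|\le C_0$ and
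$$A'\theta''=y+(1-b)(y-A'\theta)/b.$$
Then $\theta'=(1-b)\theta+b\theta''$ is feasible, and (11) follows from the convexity and nonnegativity of $F$.

*Stability.* Suppose that the components of two admissible triples differ by at most $\zeta$ in norm, with $\zeta/\lambda$ sufficiently small. Their minimizers $\theta_1,\theta_2$ satisfy
$$|F_1(\theta_1)-F_2(\theta_2)|\le C\zeta/\lambda,\qquad\|\theta_1-\theta_2\|\le C\zeta^{1/2}/\lambda.\tag{12}$$
Indeed, $\theta_2$ has residual at most $C\zeta\lambda^{-1/2}$ in the first program. Its repair $\theta'$ satisfies $\|\theta'-\theta_2\|\le C\zeta/\lambda$ and
$$F_1(\theta_1)\le F_1(\theta')\le F_1(\theta_2)+C\zeta\lambda^{-1/2}\le F_2(\theta_2)+C\zeta/\lambda .$$
Exchanging the programs proves the first bound. It follows that $F_1(\theta')-F_1(\theta_1)\le C\zeta/\lambda$. By strong convexity and the optimality of $\theta_1$, this difference is at least $\lambda\|\theta'-\theta_1\|^2$. The second bound follows.

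#### Proof of Proposition 3

Take $\varepsilon\le d_0/4$ and $(G',\tau)\in U_\varepsilon$. Write $A',K',H'$ for the expectations under $G'$. They differ from $A,K,H$ by at most $2\varepsilon$, $2\varepsilon/\omega$ and $2\varepsilon\|B\|$. So $(K'+H',A',(1,\tau))$ is admissible. Let $F'$ be its objective and $\theta_m$ its minimizer. All bounds below are uniform over $U_\varepsilon$.

*Step 1: concentration.* Put $\zeta=m^{-1/2}\log m$. Let $E_m$ be the event that each of
$$\|\hat A-A'\|,\qquad\|\hat K-K'\|+\|\hat H-H'\|,\qquad\|\bar W_0-\tau\|$$
is at most $\zeta$. The first two quantities have expectation $O(m^{-1/2})$, and changing one state changes them by $O(1/m)$. The bounded differences inequality and a Gaussian tail bound give
$$\mathbb P(E_m^c\mid X_s,O_s)\le Ce^{-(\log m)^2/C}\quad\text{for every }s.$$
For any convex weights, both $\|D\|^2$ and the loss in (2) are at most $C\sum_{sc}(1+\|X_{sc}\|^2)$. Hence $E_m^c$ contributes at most $Cm^2M(G)e^{-(\log m)^2/C}=o(1)$ to $mR_m$ and to $m\mathbb E\|D\|^2$.

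*Step 2: comparison with the population program.* Projection onto the positive semidefinite cone is a contraction, so $\|\hat H_+-H'\|\le\|\hat H-H'\|$. On $E_m$, for large $m$, program (7) is therefore admissible, and (12) gives
$$\|\hat\theta-\theta_m\|\le Cm^{-1/20}(\log m)^{1/2}\to0.\tag{13}$$
Since $\theta_m$ is nonrandom,
$$\mathbb E\|N\theta_m+\sqrt m(\bar W_0-\tau)\|_B^2=\theta_m^\top H'\theta_m+\operatorname{tr}(B\Lambda_m)\le C.$$
By (9), (13) and $\mathbb E\|N\|^2\le1$, it follows that
$$m\mathbb E[\|D\|_B^2;E_m]\le\theta_m^\top H'\theta_m+\operatorname{tr}(B\Lambda)+o(1).$$
On $E_m$ we also have
$$m\sum_s\hat\gamma_s^\top\Omega_s\hat\gamma_s=\hat\theta^\top\hat K\hat\theta\le\hat\theta^\top K'\hat\theta+C\zeta/\lambda\le\theta_m^\top K'\theta_m+o(1).$$
The last step uses the triangle inequality for $\|\cdot\|_{K'}$ and the bound $\theta_m^\top K'\theta_m\le C$. Thus
$$mR_m(\hat\gamma;G',\tau)\le F'(\theta_m)+\operatorname{tr}(B\Lambda)+o(1).$$
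Equation (9) and $\|\hat\theta\|\le C\lambda^{-1/2}$ also give $\mathbb E\|D\|^2\le C/(m\lambda)\to0$.

*Step 3: the population value.* Fix a small $\delta>0$. By (5) and the approximation property of the $\phi_j$, there is a finitely supported $\theta^\circ\ge0$ with $Q_G(g_{\theta^\circ})\le V^*+\delta$ and $\|A\theta^\circ-y_0\|\le\delta$. For small $\varepsilon$ and large $m$, repairing it by (11) gives
$$F'(\theta_m)\le V^*+C\delta+C(\varepsilon+\lambda)(1+\|\theta^\circ\|^2).$$
Let $m\to\infty$, then $\varepsilon\downarrow0$, then $\delta\downarrow0$. We obtain
$$\lim_{\varepsilon\downarrow0}\limsup_m\sup_{U_\varepsilon}F'(\theta_m)\le V^*,\tag{14}$$
which completes the proof. ∎

#### Proof of Proposition 4

Take $(G',\tau)=(G,\tau_m)$ above. Write $g_m=g_{\theta_m}$ and $y_m=(1,\tau_m)$. We have $V_G(y_m)\le Q_G(g_m)\le F'(\theta_m)$. By Proposition 2 and (14), all three tend to $V^*$. By (12), so does the optimal value of (7), in probability.

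Extend the quadratic form $Q_G$ to differences of elements of $\mathcal G$. The parallelogram identity gives
$$Q_G\Big(\frac{g_m-g_l}2\Big)\le\frac{Q_G(g_m)+Q_G(g_l)}2-V_G\Big(\frac{y_m+y_l}2\Big)\longrightarrow0\quad\text{as }m,l\to\infty .$$
Put $f_g=\beta^\top r_g+g^\top e$. Since $\beta$ is in the range of $B$, we have $\beta\beta^\top\preceq CB$, and hence $\mathbb Ef_g^2\le CQ_G(g)$. So $f_{g_m}$ converges in $L^2$ to a mean-zero function $f_*$ of one state's data.

By (1), (9) and (13),
$$\sqrt m(\hat\psi-\psi)=(\beta^\top N+N_e)\theta_m+\sqrt m\,\beta^\top(\bar W_0-\tau)+o_P(1).$$
The first term is $m^{-1/2}\sum_sf_{g_m,s}$. Its mean squared distance from $m^{-1/2}\sum_sf_{*,s}$ is $\mathbb E(f_{g_m}-f_*)^2\to0$. The central limit theorem and independence give the normal limit, with $v=\mathbb Ef_*^2+\beta^\top\Lambda\beta$. If $B=\beta\beta^\top$ and $\Omega$ is correct, then $\mathbb Ef_g^2=Q_G(g)$, so $\mathbb Ef_*^2=V^*$.

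By (6), using $\hat B$ and $\hat\Omega$ changes $\hat H$ and $\hat K$ by $O_P(m^{-1/2})=o_P(\zeta)$. The bounds (12) are deterministic, so they and (13) still hold with probability tending to one. The rest of the argument is unchanged.

Finally, (3) gives $\hat c=\hat A^\top(\alpha,\beta)+m^{-1/2}(\beta^\top N+N_e)^\top$. Since $\hat A\Theta$ converges in probability to an invertible matrix, $(\hat A\hat A^\top)^{-1}=O_P(1)$. Hence $\hat\beta-\beta=O_P(m^{-1/2})$. ∎

#### Proof of Proposition 5

Let $\hat O_s=(p_s,W_s,\hat S_s)$. By the Lipschitz normalization, replacing $O_s$ with $\hat O_s$ changes $\hat A$ by at most $\epsilon_m$. So, with probability tending to one, the program is admissible and $\|\hat\theta\|\le C\lambda^{-1/2}$.

Write $g=g_{\hat\theta}$. Assumptions (A1) and (A3) give $\mathbb E\|J\|^2<\infty$. By Cauchy–Schwarz and (3),
$$\hat\psi=\frac1m\sum_sg(O_s)^\top J_s+O_P(\epsilon_m)=(\alpha,\beta)^\top\frac1m\sum_sa_g(O_s)+\frac{(\beta^\top N+N_e)\hat\theta}{\sqrt m}+O_P(\epsilon_m).$$
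The constraint gives $m^{-1}\sum_sa_g(O_s)=(1,\bar W_0)+O_P(\epsilon_m)$. Subtracting $\psi$ proves the claim. ∎

#### Proof of Proposition 6

We extract a single-state weight function from an arbitrary rule, show that its error must take the form (3), and then approximate it within $\mathcal G$.

Let $L$ be the limit inferior in the statement. We may assume that $L<\infty$, and we pass to a subsequence attaining it. Put $L'=L-\operatorname{tr}(B\Lambda)$. Under either hypothesis, uniformly over $U_\varepsilon$,
$$\|\mathbb ED\|_B=O(m^{-1/2}),\qquad\|\mathbb ED\|\to0.\tag{15}$$

Let $Z$ consist of $p$, $S$ and the exactly measured covariates. Let $G^N$ have the same law of $Z$ as $G$, with the remaining $pk$ covariate coordinates standard normal given $Z$. Then $M(G^N)\le(k+1)M(G)$. Fix $0<\eta<\min(\varepsilon,1/k)$ and put
$$G_\eta=(1-\eta)G+\eta G^N .$$
This law satisfies (A1) and (A4), and $M(G_\eta)<2M(G)$. Write $\mathbb E_0$ for expectation over one state drawn from it.

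Consider the Hilbert space of pairs $(g,\varrho)$, where $g(O)\in\mathbb R^p$ and $\varrho(X,O)\in\mathbb R^q$, with
$$\|(g,\varrho)\|^2=\mathbb E_0[g^\top\Omega g+\|\varrho\|^2].$$
Let $\mathcal K$ be the set of pairs with $g\ge0$ and
$$\varrho=b(O)-B^{1/2}\sum_cg_c\nu_c\quad\text{almost surely, for some measurable }b.\tag{16}$$
This set is convex. It is closed, as one sees by taking almost surely convergent subsequences, so it is weakly closed. For any law $G'$, Cauchy–Schwarz gives
$$\mathbb E_{G'}\Big\|\sum_cg_c\,(1,X_c)\Big\|\le\big\{M(G')\,\mathbb E_{G'}[g^\top\Omega g]/\omega\big\}^{1/2}.\tag{17}$$
In particular, $A_{G_\eta}$ is continuous on the Hilbert space.

*Step 1: projection onto one state.* Fix a finite vector $f$ of bounded functions of $(p,X,S)$ with $\mathbb E_0f=0$. Consider the laws and targets
$$dG_\vartheta=(1+\vartheta^\top f)\,dG_\eta,\qquad\tau=t+\Lambda_mu,\qquad\|(\vartheta,u)\|\le\delta_m=m^{-1/4}.$$
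They lie in $U_\varepsilon$ for large $m$. In this step, $\mathbb E$ refers to $(\vartheta,u)$. Put $\mu(\vartheta,u)=\mathbb ED$ and
$$g_{\vartheta,u}(o)=\sum_s\mathbb E[\gamma_s\mid O_s=o],\qquad\varrho_{\vartheta,u}(x,o)=B^{1/2}\sum_s\big(\mathbb E[D\mid X_s=x,O_s=o]-\mu\big).$$
The conditional expectations are defined by integrating out the other states and $\bar W_0$.

The weights depend on state $s$ only through $O_s$. Therefore $\mathbb E[D\mid X_s=x,O_s=o]$ equals $\sum_c\mathbb E[\gamma_{sc}\mid O_s=o]\,x_c$ plus a function of $o$. Since $X_c=W_c-\nu_c$, the pair $(g_{\vartheta,u},\varrho_{\vartheta,u})$ lies in $\mathcal K$. Also,
$$A_{G_\vartheta}g_{\vartheta,u}=(1,\tau+\mu).\tag{18}$$

The scores for $\vartheta$ and $u$ are the sum over states of $f/(1+\vartheta^\top f)$ and $m(\bar W_0-\tau)$, respectively. This remains true when $\Lambda_m$ is singular. The bound $\|\sum\gamma_{sc}X_{sc}\|\le\sum\|X_{sc}\|$ justifies differentiating under the integral, which gives
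$$B^{1/2}\partial_\vartheta\mu=\mathbb E_0[\varrho_{\vartheta,u}f^\top],\qquad\partial_u\mu+\Lambda_m=m\,\mathbb E[D(\bar W_0-\tau)^\top].\tag{19}$$

The states and $\bar W_0$ are independent. So the centered conditional expectations of $D$ given these $m+1$ blocks are projections onto mutually orthogonal subspaces. Apply Bessel's inequality to $B^{1/2}D$ and conditional Jensen to $\gamma_s^\top\Omega_s\gamma_s$. Then use $\|\sum_{s\le m}v_s\|^2\le m\sum_s\|v_s\|^2$ and $dG_\vartheta/dG_\eta\ge1-C\delta_m$. This gives
$$mR_m\ge(1-C\delta_m)\|(g_{\vartheta,u},\varrho_{\vartheta,u})\|^2+m\,\mathbb E\big\|\mathbb E[D\mid\bar W_0]-\mu\big\|_B^2 .$$
In the last term, use $\|v\|_B^2\ge2w^\top Bv-\|w\|_B^2$ with $w=\bar W_0-\tau$. By (19),
$$mR_m\ge(1-C\delta_m)\|(g_{\vartheta,u},\varrho_{\vartheta,u})\|^2+\operatorname{tr}(B\Lambda_m)+2\operatorname{tr}(B\,\partial_u\mu).\tag{20}$$

*Step 2: averaging removes the derivatives of the bias.* Let $\pi_m$ be a fixed smooth probability density supported in the unit ball, rescaled to radius $\delta_m$. Integration by parts and (15) give
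$$\Big\|\int B^{1/2}\partial_{(\vartheta,u)}\mu\;d\pi_m\Big\|\le Cm^{-1/2}/\delta_m\to0.\tag{21}$$
Let $(\bar g_m,\bar\varrho_m)\in\mathcal K$ be the $\pi_m$-average of the pairs from Step 1. Averaging (20) and using Jensen's inequality shows that
$$\|(\bar g_m,\bar\varrho_m)\|^2\le\int\|(g_{\vartheta,u},\varrho_{\vartheta,u})\|^2\,d\pi_m\le L'+o(1).$$
We also have three limits:

- $\mathbb E_0[\bar\varrho_mf^\top]\to0$, by (19) and (21).
- $\mathbb E_0\bar\varrho_m\to0$, because $\varrho_{\vartheta,u}$ has mean zero under $G_\vartheta$ and $dG_\vartheta/dG_\eta=1+O(\delta_m)$.
- $A_{G_\eta}\bar g_m\to y_0$, by the same density bound together with (15), (17) and (18).

Taking a weak limit point, we find that the set
$$\mathcal K_f=\{(g,\varrho)\in\mathcal K:\ \|(g,\varrho)\|^2\le L',\ A_{G_\eta}g=y_0,\ \mathbb E_0\varrho=0,\ \mathbb E_0[\varrho f^\top]=0\}$$
is nonempty. These sets are weakly compact. They have the finite intersection property, because finitely many vectors $f$ can be concatenated. So one pair lies in all of them, and it satisfies
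$$\|(g,\varrho)\|^2\le L',\qquad A_{G_\eta}g=y_0,\qquad\mathbb E_0[\varrho\mid p,X,S]=0.\tag{22}$$

*Step 3: the function $b$ in (16) is the Stein correction.* Condition on $Z=z$. Let $x,w\in\mathbb R^{pk}$ denote the noisy coordinates of $X$ and $W$. We pad vectors in $\mathbb R^k$ with zeros when needed. Let $\mathbf S$ be the positive definite, block-diagonal covariance of the noise in these coordinates, and let $n_z$ be the $N(0,\mathbf S)$ density.

The conditional law of $x$ dominates $\eta N(0,I)$. So, for almost every $z$ and Lebesgue-almost every $x$, both $g$ and
$$\varrho(x,w)=b(w)-B^{1/2}\sum_cg_c(w)(w_c-x_c)$$
are square integrable against $n_z(w-x)\,dw$, and $\int\varrho(x,w)\,n_z(w-x)\,dw=0$.

By Cauchy–Schwarz, $\|g\|+\|b\|$ is then integrable against $n_z(w-x)\,dw$. Equivalently,
$$\int(\|g\|+\|b\|)\,n_z(w)\,e^{x^\top\mathbf S^{-1}w}\,dw<\infty .$$
The set of $x$ for which this integral is finite is convex and has full measure, so it is all of $\mathbb R^{pk}$. Consequently
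$$x\longmapsto\int\varrho(x,w)\,n_z(w)\,e^{x^\top\mathbf S^{-1}w}\,dw$$
extends to an entire function. It vanishes at almost every real $x$, so it vanishes identically.

Evaluate it at $x=i\mathbf S\xi$ for real $\xi$. The result is the Fourier transform, with kernel $e^{i\xi^\top w}$, of the tempered distribution
$$b\,n_z-B^{1/2}\sum_c\{w_cg_cn_z+S_c\nabla_c(g_cn_z)\}=n_z\,(b-\mathcal Dg),\qquad\mathcal Dg:=B^{1/2}\sum_cS_c\nabla_cg_c .$$
Hence $b=\mathcal Dg$ in the sense of distributions in $w$, for almost every $z$.

*Step 4: approximation within $\mathcal G$.* We show that $(g,\varrho)$ is a norm limit of pairs $(g',B^{1/2}r_{g'})$ with $g'\in\mathcal G$. Each operation below preserves $g\ge0$, (16) and $b=\mathcal Dg$.

First, multiply the pair by $1\{Z\in\mathcal C\}$ for a compact set $\mathcal C$ of values of $Z$. By dominated convergence, the change in norm is arbitrarily small for suitable $\mathcal C$. On $\mathcal C$, the quantities $p$, $\mathbf S$ and $\mathbf S^{-1}$ are bounded.

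Second, replace $g$ by $\iota_jg$, where $\iota_j(w)=\iota(w/j)$ and $\iota$ is a smooth, compactly supported, $[0,1]$-valued function equal to one near zero. Then $\varrho$ becomes
$$\iota_j\varrho+B^{1/2}\sum_cg_cS_c\nabla_c\iota_j .$$
Since $\|\nabla\iota_j\|_\infty=O(1/j)$, the new pair converges in norm to the old one. We may thus assume that $g$ and $b$ are supported in the product of $\mathcal C$ and a ball.

Let $\mathfrak m$ be the measure given by the law of $Z$ and Lebesgue measure in $w$. For $z\in\mathcal C$, on the set where $\|x\|\le1$ and $w$ is in that ball, the conditional law of $(x,w)$ dominates a fixed multiple of Lebesgue measure. The noise $w-x$ is bounded there. So (16) implies that $g,b\in L^2(\mathfrak m)$.

Conversely, let $\mathcal C'$ be a compact neighborhood of $\mathcal C$. The function $(1+\|v\|^2)n_z(v)$ is bounded uniformly over $v$ and $z\in\mathcal C'$. Hence, for pairs of the form (16) supported on $\{Z\in\mathcal C'\}$, including differences of such pairs,
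$$\|(g,\varrho)\|\le C\|(g,b)\|_{L^2(\mathfrak m)}.$$
It therefore suffices to approximate $(g,\mathcal Dg)$ in $L^2(\mathfrak m)$.

Convolve in $w$ with a nonnegative mollifier $\chi_h$. For fixed $z$, the operator $\mathcal D$ has constant coefficients, so
$$(g*\chi_h,\ \mathcal D(g*\chi_h))=(g*\chi_h,\ b*\chi_h)\longrightarrow(g,b)\quad\text{in }L^2(\mathfrak m)\text{ as }h\downarrow0 .$$
For fixed $h$, the map $g\mapsto(g*\chi_h,\mathcal D(g*\chi_h))$ is bounded on $L^2(\mathfrak m)$ functions supported on $\{Z\in\mathcal C'\}$. Since $\mathfrak m$ is a Radon measure, $g$ is an $L^2(\mathfrak m)$ limit of elements of $\mathcal G$ supported there. Their convolutions with $\chi_h$ also lie in $\mathcal G$. This proves the approximation.

Along the approximating sequence, (22) gives $A_{G_\eta}g'\to y_0$ and $\lim Q_{G_\eta}(g')\le L'$. By Proposition 2 applied to $G_\eta$, we conclude that $V_{G_\eta}(y_0)\le L'$.

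*Step 5: letting $\eta$ tend to zero.* Choose $g_\eta\in\mathcal G$ with $A_{G_\eta}g_\eta=y_0$ and
$$(1-\eta)Q_G(g_\eta)+\eta Q_{G^N}(g_\eta)=Q_{G_\eta}(g_\eta)\le L'+\eta .$$
By (17), $\eta\|A_{G^N}g_\eta\|=O(\eta^{1/2})$. Therefore $A_Gg_\eta\to y_0$ as $\eta\downarrow0$. Continuity of $V_G$ gives
$$V^*=\lim_{\eta\downarrow0}V_G(A_Gg_\eta)\le\lim_{\eta\downarrow0}\frac{L'+\eta}{1-\eta}=L-\operatorname{tr}(B\Lambda).\qquad∎$$

#### Proof of Proposition 7

Let $\upsilon=\mathbb EX$. By reflection, it is enough to treat $t>\upsilon$. The constraint reads $\sum_s\gamma_sW_s=\hat w$, where $\hat w\to w_*=\upsilon+(t-\upsilon)/\kappa>\upsilon$ in probability. Define
$$T(a)=\frac{\mathbb E[W(W-a)_+]}{\mathbb E(W-a)_+},\qquad\text{so that}\qquad T'(a)=\frac{\mathbb P(W>a)^2\operatorname{Var}(W\mid W>a)}{\{\mathbb E(W-a)_+\}^2}>0 .$$
We have $T(a)\to\upsilon$ as $a\to-\infty$, and $T(a)\ge a$. So there is a unique $a$ with $T(a)=w_*$, and distinct targets give distinct values of $a$.

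Apply the law of large numbers at $a\pm\delta$, for arbitrary $\delta>0$, and then the intermediate value theorem. With probability tending to one, the empirical version of $T$ equals $\hat w$ at a point $\hat a$, and $\hat a\to a$ in probability. The weights $\gamma_s\propto(W_s-\hat a)_+$ are feasible and satisfy the Karush–Kuhn–Tucker conditions, so they are the unique SBW solution.

Since $(W-a)_+$ is Lipschitz in $a$, the law of large numbers gives
$$D\to\frac{\Delta(a)}{\mathbb E(W-a)_+},\qquad\Delta(a)=\mathbb E\big[(W-a)_+\{X-\upsilon-\kappa(W-\upsilon)\}\big].$$
Let $f$ be the density of $W$. Differentiating the Gaussian convolution gives Tweedie's formula, $\mathbb E[X\mid W=a]=a+\sigma^2f'(a)/f(a)$. Hence
$$\Delta''(a)=\sigma^2f'(a)+(1-\kappa)(a-\upsilon)f(a).$$
The function $f$ is real analytic, so $\Delta$ is too. If $\Delta\equiv0$, this differential equation makes $W$ Gaussian. Dividing characteristic functions then makes $X$ Gaussian, contrary to assumption. So $\Delta$ has at most countably many zeros. ∎

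#### Proof of Proposition 8

Put $v_W=1+\sigma^2$. By the equation defining $\hat u$,
$$\hat\psi-\psi=\frac{\sum_se^{\hat uW_s}\{e_s+\beta(\sigma^2\hat u-\nu_s)\}}{\sum_se^{\hat uW_s}}.$$
For each fixed $u$, the summand in the numerator has mean zero. It is Lipschitz in $u$ near $t$, with a square-integrable Lipschitz constant. For such a class, a consistent estimate may be replaced by its limit in the centered, $\sqrt m$-normalized sum, at a cost of $o_P(1)$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24). The denominator divided by $m$ tends to $\mathbb Ee^{tW}$.

The asymptotic variance is thus
$$\frac{\mathbb E[e^{2tW}\{1+\beta^2(\sigma^2t-\nu)^2\}]}{(\mathbb Ee^{tW})^2}.$$
After tilting by $e^{2tW}$, the noise has law $N(2t\sigma^2,\sigma^2)$. This gives the stated value.

For the bound on $V^*$, let $f$ be the $N(0,v_W)$ density. Put $\varphi(w)=t\chi(t(w-v_Wt))$ and $g=\varphi/f$. Multiplying by a cutoff in $S$ that equals one at $\sigma^2$ places $g$ in $\mathcal G$. We have $\mathbb Eg=1$. Since $\mathbb E[X\mid W]=W/v_W$ and $\chi$ is symmetric, we also have $\mathbb E[gX]=t$.

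For $t\ge1$, on the support of $\varphi$ we have $|w|\le Ct$ and $1/f\le Ce^{v_Wt^2/2}$. Moreover, $\int\varphi^2\le Ct$ and $\int(\varphi')^2\le Ct^3$. Therefore
$$V^*\le(1+\beta^2\sigma^2)\int\frac{\varphi^2}f+\beta^2\sigma^4\int\frac{(\varphi'+w\varphi/v_W)^2}f\le Ct^3e^{v_Wt^2/2}.\qquad∎$$

#### Proof of Proposition 9

The density of $X$ given $W=w$, divided by the $N(1,1)$ density, is proportional to $e^{-|w-x|-x}$. This is nonincreasing in $x$, so the conditional law of $X$ is stochastically smaller than $N(1,1)$.

Given all measurements, the $X_s$ are independent and the weights are fixed and nonnegative. So $\sum_s\gamma_sX_s$ is conditionally stochastically smaller than $N(1,\|\gamma\|^2)$. It is therefore at most one with probability at least $1/2$. ∎
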